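# A Short Proof of the Convergence Rate of Double Score Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the main theorem of Kalay (2021): mass-imputation by Double Score Matching (DSM) with estimated scores has error $O_p(N_B^{-1/2})$ when either score model is correct. The proof conditions on the estimated parameter and then needs only a count of overlapping discs and an orthogonal projection. It does not smooth the estimator, differentiate it, or quote any result on matching. The original argument invokes regularity conditions without stating them. We state them, and we show by an example that the theorem is false if the only substantive one is omitted. The same proof gives the rate for the population mean.

## 1. Introduction

This paper simplifies the proof that Double Score Matching converges at the parametric rate. DSM fills in an outcome that is missing from a probability sample. Each unit receives the average outcome of its $M$ nearest neighbors in a nonprobability sample, with distance measured in the plane of the propensity and prognostic scores. Theorem 1 of Kalay (2021) states that the mean of the imputations has error $O_p(N_B^{-1/2})$, although the scores are estimated and one of their models may be wrong.

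The obstacle is that the matches change discontinuously with the score parameter. Kalay follows Antonelli et al. (2018) in comparing the estimator with its known-score version. That comparison requires a smoothed estimator, bounds on the gaps between order statistics, and a Taylor expansion. The known-score version is then handled by the theory of Abadie and Imbens (2006). Yang and Zhang (2020) obtain a limiting distribution for de-biased DSM through Le Cam's third lemma, building on Abadie and Imbens (2016), and Zeng et al. (2026) treat complex surveys. For matching on fixed variables, Portier et al. (2023) and Viel (2026) give finite-sample bounds under conditions on densities or on the mass of small balls.

We never compare two sets of matches. Once the estimated parameter is held fixed, DSM is ordinary matching on a bounded variable in the plane. Nearest neighbor discs have bounded overlap, and this one fact controls both the matching distances and the reuse of donors. The constants do not involve the density of the score, so they are automatically uniform in the parameter. The estimated score does not balance the two samples exactly, but a projection shows that the imbalance is at most a multiple of the parameter error.

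The ingredients are known, and the contribution is their combination. The error decomposition is that of Abadie and Imbens (2006). The overlap bound is the cone argument of Stone (1977), in the form used by Miller et al. (1997). Biau and Devroye (2015) bound nearest neighbor distances by packing and symmetry, and Sharpnack (2019) carries Stone's approach over to the consistency of matching. The projection formula for the imbalance appears, in various forms, in D'Amour and Franks (2021), Chernozhukov et al. (2021) and Clivio et al. (2024). Everything the main proof needs is proved here.

Section 2 states the assumptions and the theorem, and Section 3 treats the population mean. Section 4 gives the example, and Section 5 concludes. The whole proof of the main theorem is in Appendices A.1–A.4 and does not depend on the example.

## 2. Mass Imputation with Double Score Matching

Let $x\in\mathbb R^k$ be the covariates, $y$ the outcome, and $R$ the indicator of the nonprobability sample. We observe $(x,y)$ in the nonprobability sample $S_A$, of size $N_A$, and $x$ in the probability sample $S_B$, of size $N_B$. Put $\pi(x)=\Pr(R=1\mid x)$ and $m(x)=\mathbb E[y\mid x]$. The target is

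$$\mu_B=\frac1{N_B}\sum_{i\in S_B}m(x_i).$$

Assumptions 1–5 are Kalay's and keep their original numbers.

**Assumption 1.** The support of $x$ is compact and convex, and on it the density of $x$ lies between two positive constants.

**Assumption 2.** Given $x$, the variables $y$ and $R$ are independent. For some $\eta>0$, almost surely $\eta<\pi(x)<1-\eta$.

**Assumption 3.** The units are independent. Those in $S_A$ follow the law of $(x,y)$ given $R=1$, and those in $S_B$ follow its law given $R=0$. The ratio $N_B/N_A$ has a finite positive limit.

**Assumption 4.** The conditional mean and variance of $y$ given $(x,R)$ are Lipschitz functions of $x$.

Write $P$ and $Q$ for the laws of $x$ in $S_A$ and $S_B$. By Bayes' rule,

$$w(x):=\frac{dQ}{dP}(x)=w_0\Big(\frac1{\pi(x)}-1\Big),\qquad w_0=\frac{\Pr(R=1)}{\Pr(R=0)},\tag{1}$$

so $w$ is bounded. Assumptions 1 and 4 make $m(x)$ and $\mathbb E[y^2\mid x]$ bounded as well. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the norm of $L^2(P)$.

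### 2.1. Double Score Matching

Let $f(x;\theta_r)$ and $g(x;\theta_y)$ be the propensity and prognostic score models. Each score is divided by its standard deviation. We include these two positive scale factors in the parameter $\theta=(\theta_r,\theta_y,s_r,s_y)$, so the matching variable is

$$z_\theta(x)=\big(f(x;\theta_r)/s_r,\ g(x;\theta_y)/s_y\big)\in\mathbb R^2 .$$

The estimate of $\theta$ is $\hat\theta$, and its limit is $\tilde\theta$.

Fix the number of matches $M$. For a given $\theta$, put $z_i=z_\theta(x_i)$. For $i\in S_B$, let $\mathcal J(i)$ consist of the $M$ units of $S_A$ whose scores are closest to $z_i$, and let $\rho_i$ be the distance to the farthest of them. For $j\in S_A$, let $K_j$ be the number of sets $\mathcal J(i)$ that contain $j$. The imputations and their mean are

$$y_i(\theta)=\frac1M\sum_{j\in\mathcal J(i)}y_j,\qquad \mu_B(\theta)=\frac1{N_B}\sum_{i\in S_B}y_i(\theta).$$

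The DSM estimator is $\mu_B(\hat\theta)$.

### 2.2. Asymptotic Results

**Assumption 5.** At least one of the identities $\pi(x)=f(x;\tilde\theta_r)$ and $m(x)=g(x;\tilde\theta_y)$ holds.

Kalay's theorem has further hypotheses, which appear in its proof (Appendix A.3 of that paper). The scores are estimated at the parametric rate on an independent sample. The matching distances have square integrable densities, and their derivatives satisfy a moment condition. Finally, the score models satisfy regularity conditions that are left unspecified. We use these hypotheses in the following form.

**Assumption 6.** There are a constant $L$ and a set $\Theta$ with $\Pr(\hat\theta\in\Theta)\to1$ such that:

1. $\hat\theta$ is independent of $(S_A,S_B)$, and $\hat\theta-\tilde\theta=O_p(N_B^{-1/2})$.
2. For $\theta\in\Theta$ and almost every $x'$, the distance $|z_\theta(x)-z_\theta(x')|$ has no atoms when $x\sim P$.
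3. For $\theta\in\Theta$, we have $|z_\theta|\le L$ and $\|z_\theta-z_{\tilde\theta}\|\le L|\theta-\tilde\theta|$.

Part 2 only excludes ties. Part 3 holds near $\tilde\theta$ for logistic and linear models, because $x$ is bounded. Square integrable densities and the moment condition are not needed.

The remaining regularity condition concerns the regression of the outcome on the score,

$$u_\theta(z)=\mathbb E[y\mid z_\theta(x)=z,\ R=1].$$

**Assumption 7.** If the prognostic score model is misspecified, then for each $\theta\in\Theta$ there is an $L$-Lipschitz function $\ell_\theta:\mathbb R^2\to\mathbb R$ with $\|u_\theta(z_\theta)-\ell_\theta(z_\theta)\|\le L|\theta-\tilde\theta|$.

This asks nothing when the prognostic model is correct. Otherwise, at $\theta=\tilde\theta$ it says that the regression on the known score is Lipschitz, which Kalay's appeal to Abadie and Imbens (2006) already requires. It holds whenever the functions $u_\theta$ share a Lipschitz constant. A condition of that kind is usual for estimated scores; see He and Han (2023, Assumption 3.3(iv)), who adapt it from Abadie and Imbens (2016). Kalay does not state a condition at $\theta\ne\tilde\theta$, but Section 4 shows that the theorem fails without one.

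From now on $C$ and $c$ are positive constants that do not depend on $\theta$ or on the sample sizes, which are taken to be large. The first lemma is deterministic.

**Lemma 1.** *Take finitely many points $z_l$ in the plane. Let $D_l$ be a closed disc centered at $z_l$ that contains at most $q$ of them. Then no point of the plane lies in more than $6q$ of the discs.*

Integrating this bound over the plane controls the matching distances. Evaluating it at the data points controls the reuse of donors.

**Lemma 2.** *Under Assumptions 1–6, for every $\theta\in\Theta$ and $i\in S_B$,*

$$\mathbb E\rho_i^2\le C/N_B\qquad\text{and}\qquad \mathbb E\sum_{j\in S_A}K_j^2\le CN_B .$$

We now decompose the error at an arbitrary $\theta$, using the regression $u=u_\theta$ that belongs to the same $\theta$:

$$\mu_B(\theta)-\mu_B=E_M+H+B_M,\tag{2}$$

where

$$
\begin{aligned}
E_M&=\frac1{MN_B}\sum_{j\in S_A}K_j\{y_j-u(z_j)\},\\
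H&=\frac1{N_B}\sum_{i\in S_B}\{u(z_i)-m(x_i)\},\\
B_M&=\frac1{MN_B}\sum_{i\in S_B}\sum_{j\in\mathcal J(i)}\{u(z_j)-u(z_i)\}.
\end{aligned}
$$

These terms are the noise, the imbalance and the matching bias.

**Lemma 3.** *Under Assumptions 1–6, for every $\theta\in\Theta$,*

$$\mathbb E|E_M|+\mathbb E|H|\le C\big(N_B^{-1/2}+|\theta-\tilde\theta|\big).$$

*If Assumption 7 also holds, then $\mathbb E|B_M|$ obeys the same bound.*

Conditioning on $\hat\theta$ gives the main theorem.

**Theorem 1** (Kalay, 2021, Theorem 1, with its regularity conditions made explicit). *Under Assumptions 1–7,*

$$\mu_B(\hat\theta)-\mu_B=O_p(N_B^{-1/2}).$$

*Under Assumptions 1–6 alone, $\mu_B(\hat\theta)-\mu_B=B_M(\hat\theta)+O_p(N_B^{-1/2})$.*

By the second statement, the rate holds if and only if $B_M(\hat\theta)=O_p(N_B^{-1/2})$. Any substitute for Assumption 7 therefore has to deliver exactly this bound.

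The independent sample can be dispensed with if $\hat\theta$ is rounded to a grid of mesh $N_B^{-1/2}$. This is Le Cam's device, used by Abadie and Imbens (2016), and Appendix A.4 covers it too.

## 3. Making Inferences with a Nonprobability Sample

Let $\mu$ be the average of $m(x)$ over a population of $N\ge N_B$ independent draws of $x$. With design weights $d_i>0$, it is estimated by the Hájek mean

$$\mu_{DSM}(\hat\theta)=\sum_{i\in S_B}d_i\,y_i(\hat\theta)\Big/\sum_{i\in S_B}d_i .$$

A common factor in the weights cancels, so we scale them to have mean one. The next result is a version of Kalay's Theorem 2. Its hypothesis says that the weights make $S_B$ representative of the population.

**Theorem 2.** *Let Assumptions 1–7 hold. Let the pairs $(x_i,d_i)$, $i\in S_B$, be i.i.d. and independent of $(S_A,\hat\theta)$. Assume that $\mathbb Ed_i^2\le L$ and that $\mathbb E[d_i\phi(x_i)]=\mathbb E\phi(x)$ for all bounded measurable $\phi$. Then*

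$$\mu_{DSM}(\hat\theta)-\mu=O_p(N_B^{-1/2}).$$

## 4. An Example with a Misspecified Prognostic Score

This section shows that Assumption 7 cannot be dropped, or imposed at $\tilde\theta$ only. Both score models in the example are linear. The only irregular object is the density of the covariates, which Assumption 1 allows to be discontinuous.

Put $\varepsilon_h=2^{-3^h}$ for $h\ge1$. Let $\sigma$ be an odd function on $[-1,1]\setminus\{0\}$ with values $\pm1$, whose sign changes in $(0,1]$ occur exactly at the points

$$\varepsilon_h+l\varepsilon_h^2,\qquad h\ge1,\quad l=0,1,\dots,\varepsilon_h^{-1}-1 .$$

Let $P$ have density

$$\tfrac18\big(1+\tfrac12\sigma(x_2)x_3x_4\big)\qquad\text{on }[-1,1]^3\times[0,1],\tag{3}$$

where numerical subscripts now denote coordinates. Set

$$\pi(x)=\frac{2+x_1}4,\qquad y=x_2+x_4-\frac12,\qquad f=\theta_r(2+x_1),\qquad g=x_2+\theta_yx_3 .$$

The marginal density of $x$ is thus proportional to (3) divided by $\pi$. Take $M=1$ and $N_A=N_B=n$. The parameter is fitted on an independent copy of the data. We use least squares for $\theta_y$, any $\sqrt n$-consistent estimator for $\theta_r$, and the standard deviations of the fitted scores in the copy of $S_A$.

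**Proposition 1.** *This model satisfies Assumptions 1–6, as well as the density and moment conditions in Kalay's appendix. Under $P$ the known score is uniform on a rectangle, and $u_{\tilde\theta}$ is linear. Nevertheless, for some $c>0$,*

$$\limsup_{n\to\infty}\Pr\big(\mu_B(\hat\theta)-\mu_B\ge c\,n^{-1/3}\big)>0 .$$

In this model the known-score estimator does converge at rate $n^{-1/2}$, by Theorem 1 with $\Theta=\{\tilde\theta\}$. What fails is the comparison between the two estimators. The original proof takes the Taylor remainder of the smoothed estimator to be $O_p(|\hat\theta-\tilde\theta|^2)$. That remainder also depends on the bandwidth, which is far smaller than $|\hat\theta-\tilde\theta|$.

## 5. Conclusion

The parametric rate of DSM follows from two facts. Nearest neighbor discs in the plane have bounded overlap, and the residual of a projection is orthogonal to every function of the score. Both facts hold at the estimated parameter itself, so the discontinuity of matching never has to be confronted. A correct prognostic model needs no further smoothness. When only the propensity model is correct, some additional condition is unavoidable, and Assumption 7 is sufficient.

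## Appendix A. Proofs

### A.1. Lemma 1

Fix a point $t$ and cover the plane by six closed $60^\circ$ sectors with apex $t$. In one sector, consider the centers whose discs contain $t$, and let $z_l$ be the farthest of them from $t$. If $z_j$ is any of these centers, then $a=|z_j-t|\le b=|z_l-t|$, and the law of cosines gives

$$|z_j-z_l|^2\le a^2+b^2-ab\le b^2 .$$

Since $D_l$ contains $t$, it contains $z_j$. Each sector therefore holds at most $q$ such centers. ∎

### A.2. Lemma 2

Fix distinct $i,i'\in S_B$, and let $T$ be the number of matches they share. The sum $\sum_jK_j^2$ counts shared matches over all ordered pairs from $S_B$, so

$$\mathbb E\sum_jK_j^2=MN_B+N_B(N_B-1)\,\mathbb ET .$$

By Assumption 3, it suffices to bound $\mathbb E\rho_i^2$ and $\mathbb ET$ by $C/N_A$. Both variables are nonnegative and $dQ/dP$ is bounded. At the cost of a constant factor, we may therefore draw $x_i$ and $x_{i'}$ from $P$. The $r=N_A+2$ scores indexed by $V=S_A\cup\{i,i'\}$ are then i.i.d.

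For $l\in V$, let $D_l$ be the smallest closed disc centered at $z_l$ that contains $M+2$ of these scores, counting $z_l$. By Assumption 6(2) it almost surely contains exactly $M+2$. At least $M$ of them come from $S_A$, so $D_i$ and $D_{i'}$ contain the matches of $i$ and $i'$, respectively.

By Lemma 1, no point is covered by more than $\kappa=6(M+2)$ discs. All discs lie within distance $3L$ of the origin. Comparing areas, and then counting the pairs of discs over each score, gives

$$\sum_{l\in V}\operatorname{radius}(D_l)^2\le9\kappa L^2,\qquad \sum_{l\ne l'}\#\{j\in V:z_j\in D_l\cap D_{l'}\}\le r\kappa^2 .$$

Within each sum, all terms have the same expectation by symmetry. Hence $\mathbb E\rho_i^2\le9\kappa L^2/r$ and $\mathbb ET\le\kappa^2/(r-1)$. ∎

### A.3. Lemma 3

Put $\delta=|\theta-\tilde\theta|$, and write $z=(z^{(1)},z^{(2)})$. By Assumption 2, $u(z_\theta)$ is the conditional mean of $m$ given $z_\theta$ under $P$. It is therefore bounded, and $u(z_\theta)-m$ is orthogonal in $L^2(P)$ to every square integrable function of $z_\theta$.

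*The noise.* Given the scores of all units, the $K_j$ are fixed, and the residuals $y_j-u(z_j)$ are independent with mean zero and bounded variance. By Lemma 2,

$$\mathbb E E_M^2\le CN_B^{-2}\,\mathbb E\sum_jK_j^2\le C/N_B .$$

*The imbalance.* Since $H$ averages $N_B$ bounded i.i.d. terms, its variance is at most $C/N_B$. Its mean is

$$\mathbb EH=\int w\,\{u(z_\theta)-m\}\,dP.\tag{A.1}$$

We show that $|\mathbb EH|\le C\delta$ in both cases of Assumption 5.

If the propensity model is correct, then (1) gives $w=\psi(z_{\tilde\theta})$ for the bounded Lipschitz function $\psi(z)=w_0\big(1/\max\{\tilde s_rz^{(1)},\eta\}-1\big)$. By orthogonality we may subtract $\psi(z_\theta)$ from $w$ in (A.1). Assumption 6(3) then yields

$$|\mathbb EH|\le\|\psi(z_{\tilde\theta})-\psi(z_\theta)\|\,\|u(z_\theta)-m\|\le C\delta .$$

If the prognostic model is correct, then $m=\ell(z_{\tilde\theta})$ for the linear function $\ell(z)=\tilde s_yz^{(2)}$. By orthogonality and Assumption 6(3),

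$$\|m-u(z_\theta)\|^2+\|u(z_\theta)-\ell(z_\theta)\|^2=\|m-\ell(z_\theta)\|^2\le C\delta^2.\tag{A.2}$$

As $w$ is bounded, (A.1) again gives $|\mathbb EH|\le C\delta$.

*The matching bias.* There is a $C$-Lipschitz function $\ell$ for which $e=|u-\ell|$ satisfies $\|e(z_\theta)\|\le C\delta$. It comes from (A.2) if the prognostic model is correct, and from Assumption 7 otherwise. For $j\in\mathcal J(i)$,

$$|u(z_j)-u(z_i)|\le C\rho_i+e(z_i)+e(z_j).\tag{A.3}$$

Average over all matched pairs and apply the Cauchy–Schwarz inequality to the last term. Lemma 2 and the boundedness of $w$ give

$$\mathbb E|B_M|\le C\,\mathbb E\rho_i+\int w\,e(z_\theta)\,dP+\frac{\big(\mathbb E\sum_jK_j^2\big)^{1/2}\,N_A^{1/2}\,\|e(z_\theta)\|}{MN_B}\le C\big(N_B^{-1/2}+\delta\big).\qquad∎$$

### A.4. Theorem 1

Condition on $\hat\theta$, which is independent of the samples. By (2), Lemma 3 and Markov's inequality, for all $a,t>0$,

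$$\Pr\big(\sqrt{N_B}\,|\mu_B(\hat\theta)-\mu_B|>a\big)\le\Pr(\hat\theta\notin\Theta)+\Pr\big(\sqrt{N_B}\,|\hat\theta-\tilde\theta|>t\big)+\frac{C(1+t)}a .$$

Let $N_B\to\infty$, then $a\to\infty$, then $t\to\infty$. This proves the first statement. The same argument applied to $E_M+H$ proves the second. ∎

*Rounded estimates.* Suppose that $\hat\theta$ depends on the samples but takes values in $N_B^{-1/2}\mathbb Z^p$, where $p=\dim\theta$. At most $(2t+1)^p$ such values lie within $tN_B^{-1/2}$ of $\tilde\theta$. A union bound gives the same display with the last term multiplied by $(2t+1)^p$, and the conclusion is unchanged.

### A.5. Theorem 2

Fix $\theta\in\Theta$. Decompose $N_B^{-1}\sum_id_i\{y_i(\theta)-m(x_i)\}$ as in (2), with a factor $d_i$ attached to unit $i$. The hypothesis on the weights gives

$$\mathbb E[d_i\mid x_i]=\frac{\Pr(R=0)}{1-\pi(x_i)}\le\frac1\eta .$$

We check that each bound in Lemma 3 survives.

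In the noise term, $K_j$ becomes $\bar K_j=\sum_{i:\,j\in\mathcal J(i)}d_i$. Given all covariates the weights are independent. Splitting the conditional second moment into squared mean and variance gives

$$\mathbb E\sum_j\bar K_j^2\le\eta^{-2}\,\mathbb E\sum_jK_j^2+MN_BL\le CN_B .$$

The imbalance still has variance at most $C/N_B$. Its mean is (A.1) with $w$ replaced by $\Pr(R=1)/\pi$. This is again a bounded Lipschitz function of $\pi\in[\eta,1]$, so the same argument applies.

In the matching bias, the right side of (A.3) depends only on the covariates. The weights therefore increase its expectation by a factor of at most $1/\eta$.

As in A.4, it follows that $N_B^{-1}\sum_id_i\{y_i(\hat\theta)-m(x_i)\}=O_p(N_B^{-1/2})$. By Chebyshev's inequality, each of

$$\frac1{N_B}\sum_id_i\{m(x_i)-\mathbb Em(x)\},\qquad \frac1{N_B}\sum_id_i-1,\qquad \mu-\mathbb Em(x)$$

is also $O_p(N_B^{-1/2})$. These four bounds give the result. ∎

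## Appendix B. Proof of Proposition 1

**The hypotheses.** Assumptions 1–5 hold, with $\tilde\theta_r=1/4$. Since $\sigma$ is odd, $\mathbb E_P[x_3(x_4-\frac12)]=0$. Hence $\tilde\theta_y=0$, and $\sqrt n\,\hat\theta_y$ has a nondegenerate normal limit. The scale factors converge to positive limits at rate $n^{-1/2}$.

Let $\Theta$ be a small ball around $\tilde\theta$. On $\Theta$ the score is uniformly bounded and has a uniformly bounded planar density, so the matching distances have bounded densities. The outcome and the $\theta$-derivative of the score are bounded too. This gives Assumption 6 and Kalay's density and moment conditions. Finally, $(x_1,x_2,x_4)$ is uniform under $P$. So $z_{\tilde\theta}$ is uniform on a rectangle, and $u_{\tilde\theta}(z_{\tilde\theta})=x_2$.

Now take $n=\varepsilon_h^{-6}$ with $h$ large, and fix $\theta\in\Theta$ such that

$$b:=\theta_y/s_y\in[n^{-1/2},2n^{-1/2}].$$

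The probability that $\hat\theta$ meets these conditions has a positive limit. By independence and Chebyshev's inequality, it is enough to show that $\Delta=\mu_B(\theta)-\mu_B$ satisfies

$$\mathbb E\Delta\ge cn^{-1/3},\qquad \operatorname{Var}\Delta\le C/n .$$

**Step 1: the law of the score.** Put $t=x_2+\theta_yx_3$, and let $\mathcal R$ be the rectangle of scores with $|x_1|<1$ and $|t|<1-\theta_y$. Let $p$ be the density of the score under $P$, and let $v(z)=\mathbb E_P[x_4-\frac12\mid z]$. Integrating (3) gives, on $\mathcal R$,

$$p=p_0\Big(1+\frac\chi4\Big),\qquad v=\frac{\chi}{24+6\chi},\qquad \chi=\frac12\int_{-1}^1x_3\,\sigma(t-\theta_yx_3)\,dx_3,$$

where $p_0=s_rs_y/(4\theta_r)\in[c,C]$. Thus $p$ and $v$ both increase with $\chi$.

Since $\varepsilon_{h+1}=n^{-1/2}$, the sign changes of $\sigma$ outside $[-2n^{-1/2},2n^{-1/2}]$ are at least $n^{-1/3}$ apart. Each of them produces a horizontal *band* of half-width $b$ in the score plane. On a band,

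$$\chi=\pm\tfrac12(1-a^2/b^2),$$

where $a$ is the distance to its midline. Off the bands $\chi=0$, except within $Cn^{-1/2}$ of the horizontal axis. There are $n^{1/6}$ bands that come from sign changes in $[n^{-1/6},2n^{-1/6})$.

**Step 2: a symmetric formula for the bias.** Let $j$ be the match of $i\in S_B$. We have $y=s_yz^{(2)}-\theta_yx_3+(x_4-\frac12)$. Because $w$ is a function of the score, $v$ is also the conditional mean of $x_4-\frac12$ under $Q$. Lemma 2 therefore gives

$$\mathbb E\Delta=\mathbb E[v(z_j)-v(z_i)]+O(n^{-1/2}).$$

Let $F_r(z)$ be the $P$-probability that the score lies within $r$ of $z$. The pair $(z_i,z_j)$ has density

$$n\,w(z)\,p(z)\,p(z')\,\{1-F_r(z)\}^{n-1},\qquad r=|z-z'| .$$

Put $\lambda=n^{-2/5}$. Let $G$ be the set of pairs in $\mathcal R^2$ with $r\le\lambda$ whose two points are both at least $2\lambda$ from the edge of $\mathcal R$ and from the horizontal axis. Then

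$$\Pr\big((z_i,z_j)\notin G\big)\le C\lambda+(1-c\lambda^2)^n\le C\lambda .$$

The function $w$ is Lipschitz and bounded below. Replacing $w(z)$ by $\bar w=\{w(z)+w(z')\}/2$ on $G$ thus changes the expectation by $O(\lambda)$. Averaging over the exchange of $z$ and $z'$ now yields

$$\mathbb E\Delta=\frac n2\iint_G\bar w\,p(z)p(z')\,\big[v(z')-v(z)\big]\big[\{1-F_r(z)\}^{n-1}-\{1-F_r(z')\}^{n-1}\big]\,dz\,dz'+O(\lambda).\tag{B.1}$$

**Step 3: the integrand is nonnegative.** Take a pair in $G$. The discs of radius $r$ around $z$ and $z'$ lie in $\mathcal R$ and avoid the exceptional strip along the axis. Together they meet at most one band. If they meet none, then $v(z)=v(z')=0$.

Suppose that they meet a band with the plus sign. Then $v$ is nonincreasing in the distance $a$ to the midline. So is $F_r$, which equals a constant plus $p_0/8$ times the convolution of $(1-a^2/b^2)_+$ with the chord length $2(r^2-a^2)_+^{1/2}$. Indeed, both factors are mixtures of indicators of intervals centered at zero, and the convolution of two such indicators is nonincreasing in $|a|$. For a band with the minus sign, $v$ and $F_r$ are both nondecreasing in $a$. In either case the two brackets in (B.1) have a nonnegative product.

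**Step 4: the contribution of a band.** Place $z'$ on the midline and $z$ at distance $b$ directly above it. Then $|v(z')-v(z)|\ge1/54$, and

$$|F_b(z')-F_b(z)|\ge\frac{p_0b^2}8\Big(\int_{-1}^12(1-a^2)^{3/2}\,da-\int_0^12(1-a^2)\,da\Big)\ge\frac{p_0b^2}{12}.$$

After lengths are rescaled by $b$, the quantities $|v(z')-v(z)|$ and $|F_r(z')-F_r(z)|/(p_0b^2)$ are continuous functions of the pair that do not depend on $n$ or $\theta$. The two bounds therefore persist, with halved constants, when each point moves by at most $cb$. For such pairs $F_r\le C/n$ at both points. The mean value theorem then shows that the second bracket in (B.1) is at least $c$ in absolute value.

Sliding these pairs along the band fills a subset of $G$ of four-dimensional measure at least $cb^3$. Each of the $n^{1/6}$ bands from Step 1 thus contributes at least $cnb^3\ge cn^{-1/2}$ to (B.1). By Step 3,

$$\mathbb E\Delta\ge cn^{-1/3}-Cn^{-2/5},$$

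which is the required bound for large $n$.

**Step 5: the variance.** The Efron–Stein inequality (Steele, 1986) states that a square integrable function $\Delta$ of independent variables satisfies $\operatorname{Var}\Delta\le\frac12\sum_l\mathbb E(\Delta-\Delta^{(l)})^2$, where $\Delta^{(l)}$ is obtained by redrawing the $l$-th variable independently.

Here $\Delta$ is an average of $n$ bounded terms. Redrawing a unit of $S_B$ alters one term. Redrawing $j\in S_A$ alters at most $K_j+K_j'$ terms, where the new count $K_j'$ has the same law as $K_j$. By Lemma 2,

$$\operatorname{Var}\Delta\le\frac C{n^2}\Big(n+\mathbb E\sum_jK_j^2\Big)\le\frac Cn.\qquad∎$$
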